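# Correcting Two Substitutions in Nanopore-Sequencing Reads with log n + O(1) Redundant Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a simplified model of nanopore sequencing, a window of length $\ell$ slides over a word of length $n$ and reports the composition of the symbols it covers. We show that, for every fixed alphabet and every fixed $\ell\ge2$, the optimal redundancy for correcting two substitutions in the resulting read vector is $\log_2 n+O(1)$ bits. This closes a gap of order $\log\log n$ left by Sun and Ge for $\ell=2$, and is half of a lower bound claimed by Banerjee *et al.* The same redundancy suffices when the window positions carry arbitrary fixed nonzero weights. The codes, for which we prove existence but give no efficient encoder, use a hierarchy of nonlinear checksums built from finite-field Kakeya sets. Nonlinearity is necessary: for binary inputs, unit weights and any fixed $t$, every affine code correcting $t$ substitutions needs $t\log_2 n-O(1)$ redundant bits.

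## I. Introduction

A nanopore sequencer measures a current that depends on several consecutive nucleotides at once. Starting from the work of Mao *et al.* [1], Banerjee, Yehezkeally, Wachter-Zeh and Yaakobi [2] modeled this effect by a sliding window that outputs compositions, and modeled measurement noise by substitutions in the output. They showed that, for $\ell\ge3$, one substitution costs only about $\log\log n$ redundant bits.

In [3], the same authors gave a binary linear code that corrects $t$ substitutions with $t\log n+O(1)$ redundant bits. They stated that this is optimal for all $t,\ell\ge2$ [3, Theorem 17], and asked whether the conclusion persists for non-uniform window weights. That lower bound is incorrect. Its proof applies [3, Lemma 16], which concerns a fixed $\lambda<1$, to a value of $\lambda$ that tends to $1$ with $n$. The cliques used there have only $O(\log^t n)$ elements, so they cannot certify more than $t\log\log n+O(1)$ bits.

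Indeed, Sun and Ge [4] had already shown that for $t=\ell=2$, over any fixed alphabet, the optimal redundancy lies between $\log n-O(1)$ and $\log n+4\log\log n+O(1)$. To our knowledge, these are the best bounds available for two errors. Terms of order $\log\log n$ are common when errors are first confined to windows of logarithmic length and then corrected by a separate checksum, as in [5], [6]. We therefore consider the following question.

**Question 1.** Up to an additive constant, how much redundancy is needed to correct two substitutions in a read vector, and for which codes is the bound of [3] valid?

Our main result is that $\log n+O(1)$ bits suffice for every fixed alphabet, every fixed $\ell\ge2$ and all fixed nonzero weights (Theorem 16). More precisely, if $d\ge2$ is the smallest distance between two read vectors, this redundancy buys minimum distance $3d$. It is optimal up to a constant for every minimum distance in $[2d+1,3d]$ (Theorem 17). Unit weights have $d=2$, so this settles distances five and six in the original model. For $t=2$ it also answers the question on weights in [3] negatively. Finally, for binary inputs and unit weights, we prove that the bound of [3] does hold for affine codes, for every fixed $t$ (Theorem 19).

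Section II collects the preliminaries, Section III presents the construction, and Section IV proves the lower bounds.

## II. Preliminaries

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\Sigma_q=\{0,\dots,q-1\}$. We fix $q,\ell\ge2$ and nonzero real weights $w=(w_1,\dots,w_\ell)$. Implied constants may depend on these and on $t$, and $n$ is assumed large. Let $e_0,\dots,e_{q-1}$ be the unit vectors of $\mathbb R^q$.

**Definition 2.** The *read vector* of $x\in\Sigma_q^n$ has entries
$$\mathcal R(x)_i=\sum_{h=1}^{\ell}w_h\,e_{x_{i-\ell+h}},\qquad i\in[n+\ell-1],$$
where $x_i=0$ for $i\notin[n]$. The *read distance* is $\rho(x,y)=d_H(\mathcal R(x),\mathcal R(y))$. The *free distance* $d$ is the minimum of $\rho(x,y)$ over distinct words of any common length.

Unit weights give the composition reads of [2], [4]. For $q=2$, the entry $\mathcal R(x)_i$ is equivalent to $\sum_h w_hx_{i-\ell+h}$, as in [3]. A code $\mathcal C\subseteq\Sigma_q^n$ corrects $t$ substitutions exactly when its minimum read distance exceeds $2t$. Its redundancy is $n\log q-\log|\mathcal C|$ bits.

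The first and last windows in which two words disagree yield different reads, so $d\ge2$. For unit weights, $\rho(01,10)=2$, and hence $d=2$. Throughout, we set $T=3d-1$. We also fix an odd prime $p\ge q$ and regard $\Sigma_q$ as a subset of $\mathbb F_p$.

Split the positions where $x$ and $y$ differ into maximal groups in which consecutive positions are at most $\ell-1$ apart. The restriction of $x-y\in\mathbb F_p^n$ to a group is a *burst*. Its *span* is the shortest interval containing the group, and its *length* is the size of the span.

**Example 3.** For $\ell=3$ and unit weights, $(010)^k$ and $(100)^k$ differ by one burst of length $3k-1$, yet their read distance is $2$. Thus bursts of small read distance can be arbitrarily long.

The *marker* is the word of length $\ell$ whose $h$-th symbol is $1$ if $w_h>0$ and $0$ otherwise. It uniquely maximizes the $e_1$-coordinate of the read minus the $e_0$-coordinate. Hence no other window content produces the same read.

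**Lemma 4.** Let $\rho(x,y)\le T$. Then $x-y$ has at most two bursts, and at most $T$ windows carry the marker in exactly one of $x,y$. In each of $x,y$, at most $T$ windows inside the span of a burst carry the marker.

*Proof.* No window meets two groups. Applying a single burst to $y$ changes at least $d$ reads, so three bursts would give $\rho(x,y)\ge3d$. A window carrying the marker in exactly one word yields different reads. Finally, a window inside a span contains a position where $x$ and $y$ differ, so it cannot carry the marker in both. ∎

Let $\mathcal U_L$ be the set of nonzero sequences $\mathbb Z\to\mathbb F_p$ obtained as follows: take a burst of length at most $L$ between two words at read distance at most $T$, restrict it to an interval, and shift it.

**Lemma 5.** There is a constant $\kappa$ such that, for every $L\ge2$, the set $\mathcal U_L$ has at most $L^\kappa$ elements up to shifts. Moreover, there is an $\mathbb F_p$-linear map $\eta_L$ from finitely supported sequences to $\mathbb F_p^{O(\log L)}$ such that, for all $u,u'\in\mathcal U_L$:

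1. $\eta_L(u)\ne0$;
2. if $\eta_L(u)=\eta_L(u')$, then $u'$ is a shift of $u$.

*Proof.* Since $w_\ell\ne0$, a burst is determined, from left to right, by the read differences in the at most $L+\ell-1$ windows that meet its span. At most $T$ of these differences are nonzero, and they come from a fixed finite set. Each burst has at most $L^2$ nonzero restrictions. This gives the count.

Now wrap sequences around a cycle of length $2L$. The image of $u\in\mathcal U_L$ is nonzero and has a unique maximal run of at least $L$ zeros, so it determines $u$ up to a shift. There are at most $2L^{\kappa+1}$ images. If $p^m>(2L^{\kappa+1}+1)^2$, a random linear map to $\mathbb F_p^m$ is injective on these images together with $0$, with positive probability. ∎

## III. Correcting Two Substitutions

We construct a checksum with $O(n)$ values that separates any two typical words at read distance at most $T$. The word is written into an array. One checksum locates the column of a burst, and further checksums locate its row, one digit at a time.

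The difficulty is that a burst must be recognized before it can be located, and storing its shape separately costs order $\log\log n$ bits. Instead, a burst in an unusual part of the word adds a quadratic term to one digit's checksum. This moves the checksum difference into a sparse set that ordinary bursts avoid, at almost no cost. Two such bursts may still collide. In that case two unusual parts lie close together, which is much rarer, and they are passed to the next digit.

The sparse sets come from the quadratic Kakeya construction of Mockenhaupt and Tao [7] and Dvir [8, Appendix A]; see also [9]. The hierarchy of ever rarer configurations is in the spirit of Gács [10].

**Lemma 6.** Let $K$ be a field of odd order $Q\ge9$, let $D=18\lceil\log Q\rceil$, and let $\theta\in\{0,1\}^D$ have $D/2$ ones. For $c,\gamma\in K$ and $a\in K^D$, put
$$\Phi(c,\gamma;a)=\big(ca_i+\gamma(a_i+\theta_i)^2\big)_{i\in[D]}.$$
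There is a set $A\subseteq K^D$ with $|A|\ge(1-1/Q)Q^D$ such that, for all $a,a'\in A$:

1. $\Phi(c,\gamma;a)=0$ only if $c=\gamma=0$;
2. if $\Phi(c,\gamma;a)=\Phi(c',\gamma';a')$ with $cc'\ne0$ and $(\gamma,\gamma')\ne(0,0)$, then $c=c'$ and $\gamma\gamma'\ne0$.

*Proof.* Write $Y_{c',\gamma'}$ for the image of $\Phi(c',\gamma';\cdot)$. Choose $a\in K^D$ uniformly and consider three kinds of events.

- $\Phi(c,\gamma;a)=0$, where $(c,\gamma)\ne(0,0)$. This has probability at most $(2/Q)^D$.
- $\Phi(c,0;a)\in Y_{c',\gamma'}$, where $c\gamma'\ne0$. A quadratic takes $(Q+1)/2$ values, so this has probability $((Q+1)/2Q)^D$.
- $\Phi(c,\gamma;a)\in Y_{c',\gamma'}$, where $\gamma\gamma'\ne0$ and $c\ne c'$.

For the third kind, complete the square. Coordinate $i$ becomes $\gamma s^2-c^2/(4\gamma)-c\theta_i$, with $s$ uniform in $K$. Since $c\ne c'$, the constant terms for $(c,\gamma)$ and $(c',\gamma')$ differ in at least $D/2$ coordinates. In each of these, the event requires a solution $s'$ of $\gamma s^2-\gamma's'^2=\nu$ for some fixed $\nu\ne0$. This conic has at most $Q+1$ points. At most two have $s'=0$, and the others pair up under $s'\mapsto-s'$. Hence at most $(Q+3)/2\le2Q/3$ values of $s$ qualify.

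Every event thus has probability at most $(2/3)^{D/2}\le Q^{-5}$, and there are at most $Q^4$ events. Let $A$ be the set of points at which none occurs. ∎

We now fix the parameters. Let $G=\lceil2\log\log n\rceil$, and let $g_0$ be a constant large enough for the requirements stated below. For $g\ge g_0$, put
$$L_g=10^g,\qquad m_g=q^{-\ell}2^{g-1}-T.$$
We require $\ell2^g\le L_{g-1}$ and $m_g\ge T$. Note that $m_{g+1}=2m_g+T$.

Let $E_g\subset K_g$ be fields of degrees $g^4$ and $2g^4$ over $\mathbb F_p$. Apply Lemma 6 to $K_g$ to obtain $Q_g,D_g,\Phi_g,A_g$; then $\log|A_g|=O(g^8)$. Let $H_g$ be the map $\eta_L$ for $L=10^{g^3}$. Its range has dimension $O(g^3)$, so we may take its values in $E_g$.

**Definition 7.** Let $M=\prod_{g=g_0}^G|A_g|$ and $N=\lceil n/M\rceil$, and note that $M=2^{O(G^9)}=n^{o(1)}$. Write $x$ row by row into an $M\times N$ array, leaving the end of the last row empty if necessary. Label the rows by the tuples
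$$a=(a_{g_0},\dots,a_G)\in A_{g_0}\times\dots\times A_G.$$
Let $x_a$ denote row $a$, as a sequence indexed by columns and extended by zeros. For $g_0\le g\le G+1$, a *$g$-band* is a maximal set of rows that agree in all digits $a_h$ with $h\ge g$.

A $g_0$-band is a single row, the only $(G+1)$-band is the whole array, and a $g$-band has $2^{O(g^9)}$ rows. The next definition makes "unusual" precise.

**Definition 8.** A *block* consists of $\ell$ consecutive positions of a row. A *$g_0$-witness* is a set of $2^{g_0}$ blocks that tile an interval of a row. For $g_0<g\le G+1$, a *$g$-witness* is a union of two $(g-1)$-witnesses on disjoint positions that lies in one $g$-band and within $L_g$ consecutive columns.

A $g$-witness is *poor* in $x$ if at most $m_g$ of its $2^g$ blocks carry the marker. A word is *typical* if no $(G+1)$-witness is poor in it.

By repeated halving, any interval of length $\ell2^g$ in a row, tiled by blocks, is a $g$-witness.

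**Lemma 9.** A $1-o(1)$ fraction of all words are typical. Every burst between typical words at read distance at most $T$ has length at most $L_G$.

*Proof.* Let $W_g$ be the maximum number of $g$-witnesses with a given first position, so that $W_{g_0}=1$. In a $(g+1)$-witness with a given first position, the other half has at most $2L_{g+1}2^{O(g^9)}$ possible first positions. Hence $\log W_{g+1}\le2\log W_g+Cg^9$, with $C$ independent of $g_0$. It follows that
$$2^{-g}\log W_g\le C\sum_{h\ge g_0}h^92^{-h-1}.$$
For large $g_0$, this gives $W_g\le\exp(q^{-\ell}2^g/16)$.

In a uniformly random word, the blocks of a witness carry the marker independently, each with probability $q^{-\ell}$. By the Chernoff bound, a $g$-witness is poor with probability at most $\exp(-q^{-\ell}2^g/8)$. The fraction of atypical words is therefore at most $n\exp(-q^{-\ell}2^{G+1}/16)=o(1)$.

A span longer than $L_G$ contains $L_G/2\ge\ell2^{G+1}$ consecutive positions of one row. It thus contains a $(G+1)$-witness, which is poor by Lemma 4. ∎

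We need two more pieces of notation. Choose $\xi_{g,0},\dots,\xi_{g,5}\in K_g$ that are $\mathbb F_p$-linearly independent modulo $E_g$. Let $\lambda_g(a)\in E_g\setminus\{0\}$ be an injective function of the tuple $(a_h)_{g_0\le h\le g^{1/3}}$, which may be empty. Such a function exists for large $g_0$, because there are only $2^{O(g^3)}$ tuples.

**Definition 10.** Let $g_0\le g\le G$ and $I_{g,k}=[(k-1)L_g+1,kL_g]$. A *$g$-cell* $(B,k)$ is the part of the array with rows in the $g$-band $B$ and columns in $I_{g,k}$. Every cell lies in exactly one cell of each higher level.

The cell $(B,k)$ is *active* in $x$ if some $g$-witness in $B$ is poor in $x$ and has a column in $I_{g,k-1}\cup I_{g,k}\cup I_{g,k+1}$. It is *exposed* if it is active and lies in no active cell of a higher level. Define
$$\gamma_g(B;x)=\sum_{k:\ (B,k)\text{ exposed in }x}\Big(\xi_{g,k\bmod6}+\sum_{a\in B}\lambda_g(a)\,H_g\big(x_a|_{I_{g,k}}\big)\Big)\in K_g .$$

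It remains to locate columns and to handle bursts that run from one row into the next. Call the positions in columns $1,\dots,\ell$ the *seam*. Let $\mathbb F$ be an extension of $\mathbb F_p$ with $N<|\mathbb F|\le pN$. We use a linear map
$$Z(x)=\sum_{a,j}x_{a,j}\phi_{a,j}\in\mathbb F,\qquad\text{where }\phi_{a,j}=\omega^j\text{ for }j>\ell .$$

**Lemma 11.** One can choose a primitive element $\omega\in\mathbb F$ and seam coefficients $\phi_{a,j}$ such that:

1. $\sum_ju_j\omega^j\ne0$ for all $u\in\mathcal U_{L_G}$;
2. $Z(u)\ne Z(u')$ whenever $u,u'\in\mathcal U_{L_G}$ have disjoint supports in $[n]$, both meeting the seam.

*Proof.* The first condition excludes at most $L_G^{\kappa+1}=n^{o(1)}$ values of $\omega$, whereas $\mathbb F$ has $\Omega(\sqrt N)$ primitive elements. The second concerns at most $(M(L_G+\ell)L_G^\kappa)^2=n^{o(1)}$ pairs. With uniformly random seam coefficients, each pair fails with probability $1/|\mathbb F|$. ∎

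**Construction A.** The checksum $F(x)$ consists of $Z(x)$, the two constant-size values
$$S(x)=\sum_a(x_{a,1},\dots,x_{a,\ell}),\qquad S'(x)=\sum_a\eta_{L_{g_0}}(x_a),$$
and, for each $g\in[g_0,G]$, the vector
$$F_g(x)=\sum_{g\text{-bands }B}\Phi_g\Big(\sum_{a\in B}H_g(x_a),\ \gamma_g(B;x);\ B_g\Big)\in K_g^{D_g}.$$
Here $B_g\in A_g$ is the common $g$-th digit of the rows of $B$. The code is a largest set of typical words with a common checksum. □

To determine the distance of this code, suppose that **$x\ne y$ are typical, $F(x)=F(y)$, and $\rho(x,y)\le T$.** The next four lemmas are proved under this assumption and lead to a contradiction.

**Lemma 12.** We have $x-y=u-u'$, where $u$ is a burst of $x-y$ and $u'$ is a burst of $y-x$ with disjoint support. Each lies in a single row. Viewed as sequences indexed by columns, if $u'$ is a shift of $u$, then $u'=u$.

*Proof.* By Lemmas 4 and 9, there are one or two bursts, each of length at most $L_G$. A burst can therefore meet the seam in only one row. If exactly one burst meets the seam, then $S(x)\ne S(y)$. If two do, then $Z(x)\ne Z(y)$. So none does.

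A burst meeting two rows would be nonzero in one of the first $\ell-1$ positions of the later row. Hence every burst lies in one row, and in columns beyond $\ell$. By Lemma 11, a single burst would change $Z$, so there are two.

If $u'$ is $u$ shifted by $s$ columns, then $0=Z(x)-Z(y)=(1-\omega^s)\sum_ju_j\omega^j$. Since $|s|<N$ and $\omega$ is primitive, $s=0$. ∎

Let $a,a'$ be the rows of $u,u'$, and let $J,J'$ be their spans in column coordinates. We call the bursts *twins* if $u=u'$ as sequences indexed by columns. Twins have $a\ne a'$, since their supports are disjoint.

Let $g_1\ge g_0$ be least such that $|J|,|J'|\le L_{g_1}$. For $g\ge g_1$, let $I_{g,k_0}$ contain the first column of $J$. The $g$-cells $(B,k)$ with $a\in B$ and $k_0-2\le k\le k_0+3$ are said to be *near* $u$. Cells near $u'$ are defined in the same way.

**Lemma 13.**

1. Suppose that the entries or the activity of a $g$-cell differ between $x$ and $y$. Then its band contains $a$ and its columns are within $3L_g$ of $J$, or the same holds for $a'$ and $J'$. If $g\ge g_1$, the cell is near $u$ or near $u'$.
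2. Let $g\ge g_1$, and suppose that the bursts are twins in distinct $g$-bands of one $(g+1)$-band. Suppose also that each has a $g$-cell near it that is active in $x$ or in $y$. Then no $g$-cell near $u$ is exposed in either word.

*Proof.* Part 1 is clear for entries. If the activity of $(B,k)$ differs, then a witness in $B$ contains a position of a burst, say $u$, and has a column in $I_{g,k-1}\cup I_{g,k}\cup I_{g,k+1}$. A witness lies within $L_g$ consecutive columns, which gives the first claim. If $g\ge g_1$, then $J\subseteq I_{g,k_0}\cup I_{g,k_0+1}$. The witness therefore lies in the intervals with indices $k_0-1,\dots,k_0+2$, and $k_0-2\le k\le k_0+3$.

For part 2, the two active cells provide $g$-witnesses in distinct $g$-bands, each poor in $x$ or in $y$. Both lie in the ten intervals with indices $k_0-4,\dots,k_0+5$, which form $L_{g+1}$ consecutive columns. Their union is thus a $(g+1)$-witness. By Lemma 4, it carries at most $2m_g+T=m_{g+1}$ markers in each of $x$ and $y$, so it is poor in both.

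If $g=G$, this contradicts typicality. Otherwise, the cells near $u$ lie in those same $L_{g+1}$ columns. The $(g+1)$-cells containing them are then active in both words. ∎

The following lemma is the core of the argument.

**Lemma 14.** Let $g_1\le g\le G$. The exposed $g$-cells of $x$ and $y$ coincide, and $\gamma_g(B;x)=\gamma_g(B;y)$ for every $g$-band $B$. If $a$ and $a'$ lie in the same $g$-band, the bursts are twins.

*Proof.* We use descending induction on $g$. A $g$-cell lies in a higher active cell exactly when it lies in a higher exposed cell. By induction, this property is the same for $x$ and $y$. By Lemma 13, a $g$-cell near neither burst therefore has the same exposure in both words and contributes equally to $\gamma_g$.

Let $B\ni a$ and $B'\ni a'$ be the $g$-bands of the bursts, and put
$$\delta=\gamma_g(B;x)-\gamma_g(B;y),\qquad \delta'=\gamma_g(B';y)-\gamma_g(B';x).$$
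We use repeatedly that $\Phi_g$ is additive in its first two arguments.

*Case $B=B'$.* We have
$$0=F_g(x)-F_g(y)=\Phi_g\big(H_g(u)-H_g(u'),\delta;a_g\big).$$
Lemma 6 gives $\delta=0$ and $H_g(u)=H_g(u')$. By Lemmas 5 and 12, the bursts are twins.

*Case $B\ne B'$.* We have
$$\Phi_g(H_g(u),\delta;a_g)=\Phi_g(H_g(u'),\delta';a'_g),$$
with $H_g(u),H_g(u')\ne0$. Suppose that $(\delta,\delta')\ne(0,0)$. By Lemma 6, both $\delta$ and $\delta'$ are nonzero and $H_g(u)=H_g(u')$, so the bursts are twins. For $h>g$, the induction hypothesis gives
$$0=F_h(x)-F_h(y)=H_h(u)\,(a_h-a'_h),$$
and hence $a_h=a'_h$. Thus $B$ and $B'$ lie in one $(g+1)$-band. Since $\delta\delta'\ne0$, each burst has a $g$-cell near it that is exposed in $x$ or in $y$. This contradicts part 2 of Lemma 13. Hence $\delta=\delta'=0$.

In both cases all values of $\gamma_g$ agree. Moreover, within any one band, exposure can differ only among six consecutive cells. Reducing $\gamma_g(\cdot;x)-\gamma_g(\cdot;y)=0$ modulo $E_g$ and using the independence of $\xi_{g,0},\dots,\xi_{g,5}$ shows that it does not differ. ∎

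**Lemma 15.** The bursts are twins, and $a=a'$.

*Proof.* Suppose first that $g_1=g_0$. Then $S'(x)=S'(y)$ and Lemmas 5 and 12 show that the bursts are twins. For every $h$, Lemma 14 gives $H_h(u)(a_h-a'_h)=0$, with $H_h(u)\ne0$. So $a=a'$.

Now let $g_1>g_0$. By symmetry, assume $|J|>L_{g_1-1}\ge\ell2^{g_1}$. Every position in the span of $u$ belongs to a $g_1$-witness inside that span. By Lemma 4, this witness is poor in both words. Consequently:

> $(*)$ Every $g_1$-cell whose band contains $a$, and which has a column within $L_{g_1}$ of $J$, is active in both $x$ and $y$.

In particular, some nonzero entry of $u$ lies in an exposed cell, of some level $g\ge g_1$ and band $B\ni a$. Let $v$ be the restriction of $u$ to the exposed $g$-cells of $B$, which are the same for $x$ and $y$. Since $J$ meets at most two of the intervals $I_{g,k}$, we have $v\in\mathcal U_{L_g}$, and so $H_g(v)\ne0$.

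If $a'\notin B$, then $\gamma_g(B;x)-\gamma_g(B;y)=\lambda_g(a)H_g(v)\ne0$, contrary to Lemma 14. Hence $a'\in B$, the bursts are twins, and
$$0=\gamma_g(B;x)-\gamma_g(B;y)=\big(\lambda_g(a)-\lambda_g(a')\big)H_g(v).$$
Therefore $a_h=a'_h$ for all $h\le g^{1/3}$.

Since the bursts are twins, $(*)$ also holds for $a'$. We claim that $\gamma_h(\cdot;x)=\gamma_h(\cdot;y)$ for $h<g_1$ as well. An $h$-cell inside a $g_1$-cell that is active in both words is exposed in neither. Consider any other $h$-cell. By $(*)$ and part 1 of Lemma 13, it has the same entries in both words. For the same reason, it and all cells containing it below level $g_1$ have the same activity in both words. By Lemma 14, whether it lies in an active cell of level at least $g_1$ is also the same. Its contributions to $\gamma_h$ thus agree, which proves the claim.

It follows that $H_h(u)(a_h-a'_h)=0$ for every $h\in[g_0,G]$. For $h>g^{1/3}$ we have $10^{h^3}>L_g\ge|J|$, so $H_h(u)\ne0$. The remaining digits therefore agree too. ∎

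Twins lie in distinct rows, so Lemma 15 is the desired contradiction.

**Theorem 16.** Fix $q,\ell\ge2$ and nonzero weights $w$ with free distance $d$. There are codes in $\Sigma_q^n$ with minimum read distance at least $3d$ and redundancy at most $\log n+O(1)$. In particular, these codes correct two substitutions.

*Proof.* We have shown that Construction A has minimum read distance at least $T+1=3d\ge6$. The number of values of $F$ is at most
$$O(1)\cdot|\mathbb F|\prod_{g=g_0}^GQ_g^{D_g}\ \le\ O(NM)\prod_{g\ge g_0}(1-1/Q_g)^{-1}\ =\ O(n),$$
because $\sum_g1/Q_g$ converges. By Lemma 9, the code has $\Omega(q^n/n)$ words. ∎

## IV. Lower Bounds

A sphere-packing argument shows that Theorem 16 is tight. For unit weights and $\ell=2$, the lower bound is due to Sun and Ge [4].

**Theorem 17.** Fix $q,\ell\ge2$ and nonzero weights $w$ with free distance $d$, and let $2d<\Delta\le3d$. The optimal redundancy of a code with minimum read distance at least $\Delta$ is $\log n+O(1)$. In particular, for unit weights, this is the optimal redundancy for correcting two substitutions.

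*Proof.* Only the lower bound remains. Take words $v,v'$ of some length $b$ with $\rho(v,v')=d$. Replacing $v$ by $v'$ inside any word changes exactly $d$ reads.

Cut words into $s=\lfloor n/b\rfloor$ segments of length $b$ and a remainder. Call two words equivalent if they differ only by exchanging $v$ and $v'$ in some segments. A class with $m$ such segments is a binary $m$-cube, in which the code has Hamming distance at least three. By the Hamming bound, the code occupies at most a fraction $1/(m+1)$ of the class.

For a uniformly random word, $m$ is binomial with parameters $s$ and $\pi=2q^{-b}$. Hence
$$|\mathcal C|\le q^n\,\mathbb E\frac1{m+1}\le\frac{q^n}{(s+1)\pi}=O(q^n/n).\qquad∎$$

For the rest of this section, let $q=2$ and let the weights be one. We use the configurations underlying the cliques of [2], [3]. Given $m$ consecutive segments of length $\ell$ and a *state* $\sigma\in\{0,1\}^m$, begin segment $j$ with $01$ if $\sigma_j=0$ and with $10$ if $\sigma_j=1$.

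Consider two words that differ only in their states $\sigma,\sigma'$. Up to a power of $z$, their read difference has generating polynomial
$$(1+z+\dots+z^{\ell-1})(1-z)\sum_j(\sigma_j-\sigma'_j)z^{j\ell}=(1-z^\ell)\sum_j(\sigma_j-\sigma'_j)z^{j\ell}.\tag{1}$$
Their read distance is thus the number of changes of value in the sequence $(0,\sigma-\sigma',0)$.

**Remark 18.** For binary words and unit weights, distance six is the limit of Theorem 16: distance seven requires $\log n+\log\log n-O(1)$ bits. To see this, let $k=\lfloor\frac14\log n\rfloor$ and cut the first half of the word into groups of $k$ segments. Except for a fraction $\exp(-\Omega(\sqrt n))$ of words, some group has a state $0^j1^{k-j}$ with $j\in[k]$. Varying $j$ in the first such group gives $k$ words at mutual read distance two, by (1).

Combine this with the cubes of Theorem 17 in the second half of the word. This gives classes of the form $[k]\times\{0,1\}^m$. In each class, a code of read distance seven projects injectively onto a binary code of distance at least three. Hence $|\mathcal C|=O(2^n/(kn))$.

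Our code discards words with long stretches that contain few markers. An affine code cannot do this cheaply, and the bound stated in [3] is valid for such codes.

**Theorem 19.** Let $q=2$, let the weights be one, and fix $t\ge1$ and $\ell\ge2$. Every affine subspace of $\mathbb F_2^n$ that corrects $t$ substitutions in the read vector has redundancy at least $t\log n-O(1)$.

*Proof.* Consider the states on $m$ segments that begin with $0$ and have exactly $t$ changes of value, and fill the remaining positions of the segments with zeros. There are $\binom{m-1}{t}$ such *fillings*. Their states all end in the same bit. By (1), replacing one filling by another changes at most $2t$ reads.

Let the code have a parity-check matrix of rank $r$. We may assume that $r\le t\log n$. Choose disjoint intervals $I_1,\dots,I_{r+1}$ of $[n]$, where $I_j$ consists of
$$n_j=\left\lfloor\frac{n}{\ell j(j+1)}\right\rfloor$$
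segments. Let $V_j$ be the span of the columns outside $I_1\cup\dots\cup I_{j-1}$. These spaces decrease and $\dim V_1=r$, so there is a first $j\le r+1$ with $V_{j+1}=V_j$. For this index, $\dim V_j\le r-j+1$.

The columns in $I_j$ are spanned by columns outside $I_j$. Hence every filling of $I_j$ extends to a codeword. If two fillings had the same partial syndrome, we could extend one to a codeword and then replace it by the other. This would give two codewords at read distance at most $2t$.

The partial syndromes are therefore distinct elements of $V_j$, and
$$r\ \ge\ j-1+\log\binom{n_j-1}{t}\ \ge\ t\log n+j-2t\log(j+1)-O(1).$$
The second inequality uses $n_j=\Omega(n/\log^2n)$. Since $j-2t\log(j+1)$ is bounded below, the theorem follows. ∎

The construction of [3], applied to a shortened BCH code, is linear and has redundancy $t\log n+O(1)$. It is thus optimal among affine codes, up to a constant.

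## V. Conclusion

For a fixed alphabet, a fixed window length $\ell\ge2$ and unit weights, the optimal redundancy for correcting two substitutions in a read vector is $\log n+O(1)$. No fixed choice of nonzero weights requires more. In the binary unit-weight model, affine codes need $2\log n+O(1)$ bits for the same task, which is twice the optimum.

We have not determined the optimal redundancy of unrestricted codes for $t\ge3$, and our codes come with a large additive constant and no efficient encoder. It would also be interesting to know whether Lemma 6 removes the $\log\log n$ term for channels whose errors shift positions, such as the one in [5].

## References

[1] W. Mao, S. N. Diggavi, and S. Kannan, "Models and information-theoretic bounds for nanopore sequencing," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, pp. 3216–3236, 2018.

[2] A. Banerjee, Y. Yehezkeally, A. Wachter-Zeh, and E. Yaakobi, "Error-correcting codes for nanopore sequencing," *IEEE Trans. Inf. Theory*, vol. 70, no. 7, pp. 4956–4967, 2024.

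[3] A. Banerjee, Y. Yehezkeally, A. Wachter-Zeh, and E. Yaakobi, "Correcting multiple substitutions in nanopore-sequencing reads," arXiv:2505.02447, 2025.

[4] Y. Sun and G. Ge, "Bounds and constructions of $\ell$-read codes under the Hamming metric," arXiv:2403.11754, 2024.

[5] R. Gabrys, V. Guruswami, J. Ribeiro, and K. Wu, "Beyond single-deletion correcting codes: Substitutions and transpositions," arXiv:2112.09971, 2021.

[6] C. Schoeny, A. Wachter-Zeh, R. Gabrys, and E. Yaakobi, "Codes correcting a burst of deletions or insertions," arXiv:1602.06820, 2016.

[7] G. Mockenhaupt and T. Tao, "Restriction and Kakeya phenomena for finite fields," *Duke Math. J.*, vol. 121, no. 1, pp. 35–74, 2004.

[8] S. Saraf and M. Sudan, "Improved lower bound on the size of Kakeya sets over finite fields," arXiv:0808.2499, 2008.

[9] S. Kopparty, V. F. Lev, S. Saraf, and M. Sudan, "Kakeya-type sets in finite vector spaces," arXiv:1003.3736, 2010.

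[10] P. Gács, "Reliable computation with cellular automata," *J. Comput. Syst. Sci.*, vol. 32, no. 1, pp. 15–78, 1986.
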